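\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Nearly Tight Space Bounds for Volume Sampling in Turnstile Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the memory needed to sample from a fixed-size determinantal point process when the data matrix receives additive updates. Given $A\in\Z^{n\times d}$ in a turnstile stream, the task is to select $k$ row indices with probability proportional to the squared volume spanned by the rows. We give a one-pass sampler with total variation error $\eps$ that uses $(k^3/\eps)\polylog(nd/\eps)$ bits. We also prove that $\Omega(k^3/(\eps\log(k/\eps)))$ bits are necessary when $n\ge k^2/\eps$ and $e^{-ck}\le\eps\le c$, for a constant $c>0$. Thus the optimal dependence on $k$ is cubic, and perfect $\ell_2$ sampling, which is the case $k=1$, has no small-space extension to volume sampling.
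\end{abstract}

\section{Introduction}

Choosing a few representative items from a large dataset is a basic step in summarization, feature selection and experimental design. A standard tool for this step is volume sampling \cite{DRVW06}, known in machine learning as the fixed-size determinantal point process, or $k$-DPP \cite{KT12}. It favors sets of items whose feature vectors are long and far from linearly dependent. It attains the optimal worst-case guarantee for row subset selection \cite{DRVW06,GS12}, and it yields unbiased least squares estimates from as many labels as there are features \cite{DW17}.

However, algorithms for volume sampling assume that rows of the data matrix can be read exactly. This fails when the matrix is an aggregate of many updates, as with user--item counts or features summed over several machines. A small-space algorithm then sees its sampled rows only through noise, and determinants are sensitive to noise. The closest known result, due to Mahabadi, Razenshteyn, Woodruff and Zhou \cite{MRWZ20}, simulates \emph{adaptive} sampling in one pass. That is a different distribution, whose probabilities are bounded by $k!$ times those of volume sampling \cite{DV06}. This leaves the following question:
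\begin{center}
{\it Can volume sampling be performed in one pass over a turnstile stream, and how much space does it take?}
\end{center}

\paragraph{Volume samplers.}
In a turnstile stream, $A\in\Z^{n\times d}$ starts at zero and each update adds a positive or negative integer to one entry. Entries stay bounded in magnitude by $(nd)^{C_0}$, for a fixed constant $C_0\ge10$. We write $A_S$ for the rows of $A$ indexed by $S$.

\begin{definition}[Volume sampler]
For a matrix $A$ of rank at least $k$ and a set $S\subseteq[n]$ of size $k$, let
\[
\mu_A(S)=\frac{\det(A_SA_S^\top)}{V_k(A)},\qquad V_k(A)=\sum_{|S'|=k}\det(A_{S'}A_{S'}^\top).
\]
An $\eps$-volume sampler makes one pass over a turnstile stream and returns a set of indices or FAIL. Whenever the final matrix $A$ has rank at least $k$, the law of the output must be within $\eps$ of $\mu_A$ in total variation. Its space is the largest number of bits it keeps between updates.
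\end{definition}

We answer the question up to logarithmic factors. Our results are the following:
\begin{itemize}
\item For all $n,d,k$ and $\eps$, there is an $\eps$-volume sampler that uses $(k^3/\eps)\polylog(nd/\eps)$ bits, including its random seeds (see Theorem~\ref{thm:main}). It is a linear sketch. To our knowledge, no one-pass volume sampler with space $\poly(k,d,\log n)$ was previously known in this model, even for constant $\eps$.
\item For $e^{-ck}\le\eps\le c$ and $n\ge k^2/\eps$, every $\eps$-volume sampler uses $\Omega(k^3/(\eps\log(k/\eps)))$ bits (see Theorem~\ref{thm:lower}). This holds for arbitrary algorithms and already for $d=k$, where the sampled rows contain only $k^2$ numbers.
\item In one pass, we select $k$ rows with the optimal expected approximation factor $k+1$, outside an event of probability $\eps$ (see Corollary~\ref{cor:apps}). The factor in \cite{MRWZ20} is $O((k+1)!)$. That algorithm returns noisy copies of rows, while ours returns indices and the guarantee concerns the true rows.
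\end{itemize}

\paragraph{Hardness of perfect sampling.}
For $k=d=1$, volume sampling is $\ell_2$ sampling, and error $1/\poly(n)$ is achievable in polylogarithmic space \cite{JW21}. Such samplers are called perfect. Now let $k=d=\lceil C\log n\rceil$ for a large constant $C$. Taking $\eps=k^2/n$ in our lower bound shows that a perfect volume sampler needs $\Omega(nk/\log n)$ bits. Up to logarithmic factors, this is the cost of storing the matrix.

\paragraph{Sampling from noisy rows.}
The squared determinant is a positive semidefinite quadratic form in each row. We therefore control the second moment matrices of the noisy rows and never bound the change in an individual determinant. Relative error $\eps/k$ in these matrices suffices, and it costs about $k/\eps$ measurements of each column per sampled row. We combine this with an exact identity: adaptive sampling, run in the norm defined by a Gaussian sketch, averages to volume sampling.

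\paragraph{The source of the cubic cost.}
Volume sampling rarely picks a set whose determinant nearly cancels. We build an instance in which, with probability $\Theta(\eps)$, the cancellation is governed by a dense linear function of $\Theta(k^2)$ small entries. These entries are hidden among roughly $k^3/\eps$ others until late in the stream. An algorithm with less memory retains Gaussian uncertainty about the linear function, and so it picks nearly singular sets too often.

\section{Related Work}
We review the work closest to ours and identify the techniques that we borrow.

\paragraph{On streaming samplers.}
Approximate $\ell_p$ samplers were developed in \cite{MW10,AKO11,JST11}, and perfect samplers in \cite{JW21}; see \cite{WZ26} for recent work on fast perfect $\ell_2$ sampling. Our random multipliers are an integer version of the scaling by $1/\sqrt{u_i}$, with $u_i$ uniform, from precision sampling \cite{AKO11,JST11}. We also keep a sketch $\Phi A$ and apply a right factor that is chosen after the stream. This technique appears in \cite{MRWZ20} for row sampling and in \cite{SXZ25} for sampling a coordinate of $Ax$. Munteanu and Omlor \cite{MO24} sample rows by leverage scores in turnstile streams. For $d=k$, these scores are the one-element marginals of $\mu_A$.

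\paragraph{On volume sampling.}
Efficient offline samplers include \cite{DR10,AOR16,ALV22}, and \cite{EKN26} surveys the role of such distributions in numerical linear algebra. For a matrix with orthonormal columns, adaptive sampling and volume sampling coincide \cite{HKPV06}. This process can be implemented by rejection from $O(k\log k)$ leverage score samples \cite{DCMW19,BTA23}. We follow that rejection scheme, although neither exact rows nor an exact orthonormal basis is available to us. Random projection of the columns was used for approximate volume sampling in \cite{DR10}. We remove its bias with an independence Metropolis chain \cite{MT96}, which lets us keep only $k\polylog(nd/\eps)$ columns.

\paragraph{On communication lower bounds.}
Our lower bound uses the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW17}. It then reveals linear functionals of a Gaussian input until the remaining ones look Gaussian. A related clean-up of protocols in Gaussian space is used by Girish, Sinha, Tal and Wu \cite{GSTW23}. Montanaro \cite{Mon19} proved a communication lower bound for another problem of sampling from squared amplitudes.

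\paragraph{Organization.}
Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:row} constructs a sampler for one noisy row. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds for matrices with $k$ columns. Section~\ref{sec:wide} handles any number of columns and gives the applications.

\section{Preliminaries}\label{sec:prelim}

We assume $\eps\le1/10$ and put $L=\lceil\log_2(nd/\eps)\rceil$ and $\eta=\eps/k$. For a positive definite matrix $M$, let $\|y\|_M^2=y^\top My$, and let $\dist_M$ be the corresponding distance. We write $\preceq$ for the semidefinite order, $\varphi$ for the standard Gaussian density, and $(t)_k=t(t-1)\cdots(t-k+1)$. Closeness of distributions always refers to total variation.

\paragraph{Determinants.}
By the Cauchy--Binet formula, $V_k(A)$ is the sum of the squares of all $k\times k$ minors of $A$. If $B\in\R^{n\times k}$ has rank $k$, then $V_k(B)=\det(B^\top B)$, and $\mu_B$ depends only on the orthogonal projection $P$ onto the column space of $B$. For $S\sim\mu_B$ and $i\neq j$, we have \cite{HKPV06}
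\begin{equation}\label{eq:marginals}
\Pr[i\in S]=P_{ii},\qquad \Pr[i,j\in S]=P_{ii}P_{jj}-P_{ij}^2.
\end{equation}
Let $X\in\R^{k\times d}$, and let $\Pi\in\R^{d\times t}$, with $t\ge k$, have independent entries of mean zero and variance $v$. Expanding the determinant gives
\begin{equation}\label{eq:edet}
\E\det(X\Pi\Pi^\top X^\top)=(t)_k\,v^k\det(XX^\top).
\end{equation}
If the entries are standard Gaussian, the determinant on the left is distributed as $\det(XX^\top)$ times a product of independent variables $\chi^2_t,\dots,\chi^2_{t-k+1}$ (the Bartlett decomposition).

\paragraph{Concentration.}
We use the following standard facts; see \cite{BLM13,Ver18}.
\begin{itemize}
\item If $h$ is $\lambda$-Lipschitz and $g$ is a standard Gaussian vector, then $\E e^{\theta(h(g)-\E h(g))}\le e^{\theta^2\lambda^2/2}$ for all real $\theta$.
\item If $h$ is $1$-Lipschitz and $u$ is a uniform unit vector in $\R^m$, then $\Pr[h(u)>\E h(u)+\delta]\le2e^{-\Omega(\delta^2m)}$.
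\item The singular values of a $t\times k$ standard Gaussian matrix lie in $\sqrt t\pm(\sqrt k+\theta)$ with probability at least $1-2e^{-\theta^2/2}$.
\item The unit sphere of $\R^m$ has a $\frac14$-net of size at most $9^m$. The norm of a bilinear map is at most twice its maximum over a pair of such nets.
\end{itemize}

\section{Noisy Row Sampler}\label{sec:row}
In this section, we build a sketch that occasionally returns the index of a row together with a scaled, noisy copy of it. Let $B\in\R^{n\times k}$ have rows $b_1,\dots,b_n$. For a sufficiently large constant $C$, set
\[
Q=\lceil C/\eta\rceil,\qquad \Theta=\big\lceil CQL\sqrt{k/\eta}\,\big\rceil,\qquad Q'=\big\lceil4\Theta\sqrt{n/\eps}\,\big\rceil.
\]
A \emph{multiplier} is a random integer $m$ with $\Pr[m=j]=\omega/|j|^3$ for $Q\le|j|\le Q'$, where $\omega$ is the normalizing constant. Comparison with integrals gives $Q^2/3\le\omega\le2Q^2$ and $\E m^2\le\omega L_1$, where $L_1=2+2\ln Q'=O(L+\log C)$.

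\begin{algorithm}[!htb]
\caption{One trial of the noisy row sampler}\label{alg:trial}
\begin{algorithmic}[1]
\State Draw independent multipliers $m_i$ and uniform signs $s_i$, for $i\in[n]$
\State Store $y=\sum_im_ib_i$ and $y'=\sum_is_im_ib_i$
\State For each bit position $h$, store $y^{(h)}=\sum_{i:\text{ bit $h$ of $i$ is }1}m_ib_i$
\Statex \textbf{After the stream, given a positive definite matrix $M$:}
\State Let $\hat\imath$ be the integer whose bit $h$ is $1$ exactly when $\|y^{(h)}\|_M>\Theta/2$
\If{$\Theta\le\|y\|_M\le2\Theta$ and $\|y'\|_M\le3\Theta$ and $\hat\imath\in[n]$}
\State Return $(\hat\imath,v)$ with $v=y'$
\Else
\State Return $(\hat\imath,v)=(1,0)$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Second moments]\label{lem:trial}
Suppose $B^\top B=I$ and $\frac12I\preceq M\preceq2I$. Call row $i$ \emph{significant} if $\|b_i\|_2^2\ge\eps/n$. Let $\kappa=\omega\ln4$, so that $\Theta^2/\kappa=O(kL^2/\eta)$. Then Algorithm~\ref{alg:trial} satisfies:
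\begin{enumerate}
\item $\E[vv^\top]\preceq(1+\eta)\kappa I$.
\item $\E[vv^\top\mathbf 1\{\hat\imath=i\}]\succeq(1-\eta)\kappa\,b_ib_i^\top$ for every significant $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
All norms in this proof are $\|\cdot\|_M$. We have $\|b_i\|^2\le2$ and $\sum_i\|b_i\|^2\le2k$. Fix $i$ with $b_i\ne0$. In each stored vector, the contribution of the rows other than $i$ has expected squared norm at most $\delta\Theta^2$, where
\[
\delta=\frac{2k\omega L_1}{\Theta^2}\le\frac{4\eta L_1}{C^2L^2}.
\]
By taking $C$ large, we can make both $(L+L_1)\delta$ and $1/Q$ at most any desired constant multiple of $\eta$.

Let $\chi$ indicate the event $\Theta\le\|y\|\le2\Theta$, and write $y=m_ib_i+\zeta$. Condition on the randomness of the other rows, and suppose $\|\zeta\|\le\Theta/4$. For $\varrho\in\{\Theta,2\Theta\}$, the quadratic equation $\|xb_i+\zeta\|^2=\varrho^2$ has one positive and one negative root. Their product has magnitude $(\varrho^2-\|\zeta\|^2)/\|b_i\|^2$. Hence $\mathcal W=\{x\in\R:\Theta\le\|xb_i+\zeta\|\le2\Theta\}$ consists of two intervals, and
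\[
\int_{\mathcal W}\frac{dx}{|x|}=\ln\frac{4\Theta^2-\|\zeta\|^2}{\Theta^2-\|\zeta\|^2}\in\left[\ln4,\ \ln4+\frac{2\|\zeta\|^2}{\Theta^2}\right].
\]
Every $x\in\mathcal W$ has $|x|\ge\Theta/2\ge Q$. So the sum of $1/|j|$ over the integers in $\mathcal W$ differs from this integral by at most $2/Q$. If $i$ is significant, every $x\in\mathcal W$ also has $|x|\le\frac94\Theta\sqrt{2n/\eps}\le Q'$. Therefore, for $\|\zeta\|\le\Theta/4$,
\begin{align}
\E[m_i^2\chi\mid\zeta]&\le\omega\left(\ln4+2\|\zeta\|^2/\Theta^2+2/Q\right),\label{eq:up}\\
\E[m_i^2\chi\mid\zeta]&\ge\omega\left(\ln4-2/Q\right)\quad\text{if $i$ is significant.}\label{eq:low}
\end{align}

For the first claim, Markov's inequality gives $\Pr[\|\zeta\|>\Theta/4]\le16\delta$. Since $\zeta$ is independent of $m_i$, inequality \eqref{eq:up} yields
\[
\E[m_i^2\chi]\le\omega(\ln4+2\delta+2/Q+16\delta L_1)\le(1+\eta)\kappa.
\]
Now $vv^\top\preceq\chi\,y'y'^\top$, and $\chi$ does not depend on the signs. Averaging over the signs gives $\E[vv^\top]\preceq\sum_i\E[m_i^2\chi]\,b_ib_i^\top\preceq(1+\eta)\kappa I$.

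For the second claim, let $\mathcal G$ be the event that the other rows contribute norm at most $\Theta/8$ to every stored vector. There are at most $L+2$ stored vectors, so $\Pr[\mathcal G]\ge1-64(L+2)\delta$. If $\mathcal G$ holds and $\chi=1$, then $\|m_ib_i\|\in[\frac78\Theta,\frac{17}8\Theta]$. All bits of $i$ are then decoded correctly and $\|y'\|\le3\Theta$, so the output is $(i,y')$. Neither $\mathcal G$ nor $\chi$ depends on $s_i$, and the average of $y'y'^\top$ over $s_i$ dominates $m_i^2b_ib_i^\top$. By \eqref{eq:low},
\[
\E[vv^\top\mathbf 1\{\hat\imath=i\}]\succeq\Pr[\mathcal G]\,\omega(\ln4-2/Q)\,b_ib_i^\top\succeq(1-\eta)\kappa\,b_ib_i^\top.\qedhere
\]
\end{proof}

\section{Volume Sampler Upper Bound with $k$ Columns}\label{sec:upper}
In this section, we turn independent trials into a volume sample. We begin with the identity that removes the need for an exact orthonormal basis.

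\subsection{Adaptive sampling in a random norm}
A flag $\mathcal F$ is a chain of subspaces $F_0\subset\dots\subset F_{k-1}$ of $\R^k$ with $\dim F_j=j$. Linearly independent vectors $v_1,\dots,v_k$ define the flag $F_j=\mathrm{span}(v_1,\dots,v_j)$, and they satisfy
\begin{equation}\label{eq:heights}
\prod_{j=1}^k\dist_M(v_j,F_{j-1})^2=\det(M)\det(v_1,\dots,v_k)^2.
\end{equation}
We define
\[
\Psi(M,\mathcal F)=\det(M)\Big/\prod_{j=0}^{k-1}\sum_{i=1}^n\dist_M(b_i,F_j)^2.
\]

\begin{lemma}[Invariance]\label{lem:invariance}
Suppose $B^\top B=I$. Let $M$ be a random positive definite matrix such that $OMO^\top$ has the same law as $M$ for every orthogonal $O$. Then $\E\Psi(M,\mathcal F)=1/k!$ for every flag $\mathcal F$.
\end{lemma}
\begin{proof}
Since $B^\top B=I$, the sum $\sum_i\dist_M(b_i,F)^2$ is the trace of the quadratic form $\dist_M(\cdot,F)^2$. Hence $\Psi(OMO^\top,O\mathcal F)=\Psi(M,\mathcal F)$. The orthogonal group acts transitively on flags, so $\E\Psi(M,\mathcal F)$ is a constant $\psi$.

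For fixed $M$, choose $k$ rows in turn, each with probability proportional to its squared $M$-distance from the span of the earlier ones. By \eqref{eq:heights}, an ordered basis with index set $S$ and flag $\mathcal F$ has probability $\det(B_S)^2\Psi(M,\mathcal F)$. Summing over ordered bases and averaging over $M$ gives $1=\psi\,k!\det(B^\top B)=\psi\,k!$.
\end{proof}

\subsection{The sampler}
Let $C'$ be a sufficiently large constant and let $t_0=\lceil C'(k+L)\rceil$.

\begin{algorithm}[!htb]
\caption{Volume sampler for $B\in\R^{n\times k}$}\label{alg:volume}
\begin{algorithmic}[1]
\State Draw standard Gaussian matrices $G_1^\circ,G_2^\circ\in\R^{t_0\times n}$
\State Round their entries to multiples of $1/\lceil10\sqrt n/\eta\rceil$ to obtain $G_1,G_2$
\State Store $G_1B$, $G_2B$, and $\lceil C'k^2L^4/\eps\rceil$ independent trials of Algorithm~\ref{alg:trial}
\Statex \textbf{After the stream:}
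\State $M_h\gets t_0\big((G_hB)^\top G_hB\big)^{-1}$ for $h=1,2$, and $F_0\gets\{0\}$
\For{$j=1,\dots,k$}
\Repeat
\State Decode an unused trial with the matrix $M_1$ to obtain $(\hat\imath,v)$
\State Accept it with probability $\min\{1,\dist_{M_2}(v,F_{j-1})^2/(36\Theta^2)\}$
\Until{a trial is accepted}
\State $(\hat\imath_j,v_j)\gets(\hat\imath,v)$ and $F_j\gets\mathrm{span}(v_1,\dots,v_j)$
\EndFor
\State Return $\{\hat\imath_1,\dots,\hat\imath_k\}$ \Comment{FAIL if an inverse is undefined, the trials run out, or an index repeats}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:square}
There is a random integer matrix $\Phi$ with $O(k^2L^5/\eps)$ rows and $n$ independent columns, together with a randomized decoder, such that the following holds. For every $B\in\R^{n\times k}$ of rank $k$, the decoder, given only $\Phi B$, returns a set whose law is $O(\eps)$-close to $\mu_B$. The entries of $\Phi$ have $O(L)$ bits, and each column is generated from $O(k^2L^5/\eps)$ fair bits.
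\end{theorem}
\begin{proof}
We analyze Algorithm~\ref{alg:volume}. Multiplying $B$ on the right by an invertible matrix changes neither $\mu_B$ nor any norm or distance computed by the algorithm. So we may assume $B^\top B=I$.

The matrices $G_h^\circ B$ are then standard Gaussian. With probability at least $1-\eps$, all singular values of both matrices $G_h^\circ B/\sqrt{t_0}$ lie in $[0.9,1.1]$. We condition on this event. Define $M_h^\circ$ from $G_h^\circ$ as $M_h$ is defined from $G_h$. Since $\|(G_h-G_h^\circ)B\|\le\sqrt{t_0}\,\eta/10$, we have
\[
(1-\eta)M_h^\circ\preceq M_h\preceq(1+\eta)M_h^\circ,\qquad \tfrac12I\preceq M_h\preceq2I.
\]
The conditioning preserves the independence of $M_1$ and $M_2$, as well as the orthogonal invariance of $M_2^\circ$. Put $\rho=(1-\eta)/(1+\eta)$. By Lemma~\ref{lem:invariance},
\begin{equation}\label{eq:psi}
\E\Psi(M_2,\mathcal F)\ge\rho^k\E\Psi(M_2^\circ,\mathcal F)=\rho^k/k!\qquad\text{for every flag }\mathcal F.
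\end{equation}

Fix $M_1$, and let $\nu$ be the law of a decoded trial. This law does not depend on $M_2$. We have $\|v\|_{M_2}^2\le4\|v\|_{M_1}^2\le36\Theta^2$, so the acceptance probability is never truncated. Suppose for now that the supply of trials is unlimited. Given $M_2$, the accepted sequence has density
\[
\prod_{j=1}^k\frac{\dist_{M_2}(v_j,F_{j-1})^2}{\E_\nu\dist_{M_2}(v,F_{j-1})^2}
\ \ge\ \frac{\det(v_1,\dots,v_k)^2\,\Psi(M_2,\mathcal F)}{((1+\eta)\kappa)^k}
\]
with respect to $\nu^{\otimes k}$. The inequality follows from \eqref{eq:heights} and the first part of Lemma~\ref{lem:trial}. Averaging over $M_2$ and using \eqref{eq:psi}, we get
\[
\Pr[\hat\imath_1=i_1,\dots,\hat\imath_k=i_k]\ge\frac{\rho^k}{k!\,((1+\eta)\kappa)^k}\,
\E_{\nu^{\otimes k}}\Big[\det(v_1,\dots,v_k)^2\prod_j\mathbf 1\{\hat\imath_j=i_j\}\Big].
\]
Let $S=\{i_1,\dots,i_k\}$ consist of $k$ significant rows. The determinant is linear in each $v_j$, so we can apply the second part of Lemma~\ref{lem:trial} to one vector at a time. This bounds the last expectation from below by $((1-\eta)\kappa)^k\det(B_S)^2$. Summing over the orderings of $S$, we find that $S$ is returned with probability at least
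\[
\rho^{2k}\mu_B(S)\ge(1-4\eps)\mu_B(S).
\]
By \eqref{eq:marginals}, the sets containing a row that is not significant have $\mu_B$-measure at most $\eps$. The output is therefore $5\eps$-close to $\mu_B$.

We next count the trials. The matrices $b_ib_i^\top$ of the significant rows sum to at least $(1-\eps)I$. Hence $\E[vv^\top]\succeq(1-\eta)(1-\eps)\kappa I$. Whatever the history, a trial in stage $j$ is accepted with probability $\Omega((k-j+1)\kappa/\Theta^2)$. Except with probability $\eps/k$, this stage uses $O(L\Theta^2/(\kappa(k-j+1)))$ trials. The sum over $j$ is $O(k^2L^4/\eps)$, so the trials run out with probability at most $\eps$.

Finally, after clearing the common denominator of $G_1$ and $G_2$, the stored vectors are the rows of $\Phi B$ for an integer matrix $\Phi$ with independent columns. There are $\poly(nd/\eps)$ underlying scalar random variables. We can thus truncate the Gaussians and generate each variable from $O(L)$ fair bits, while changing the law of $\Phi$ by at most $\eps$.
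\end{proof}

\section{Volume Sampler Lower Bound with $k$ Columns}\label{sec:lower}
In this section, we show that the factors $k^3$ and $1/\eps$ are needed simultaneously.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a constant $c>0$ such that the following holds. If $e^{-ck}\le\eps\le c$, $n\ge k^2/\eps$ and $d\ge k$, then every $\eps$-volume sampler uses $\Omega\big(k^3/(\eps\log(k/\eps))\big)$ bits. This remains true if its random bits are stored for free.
\end{theorem}

We begin with a geometric estimate, which fixes the first constant of the construction. Matrices carry the Frobenius inner product, and $P_Y$ is the orthogonal projection onto a subspace $Y$.

\begin{lemma}\label{lem:geometry}
There is a constant $c_0\in(0,10^{-4})$ such that the following holds. Let $r,b\in[k/3,k]$, and let $Y\subseteq\R^{r\times b}$ have dimension at most $c_0k^2$. For independent uniform unit vectors $u\in\R^r$ and $w\in\R^b$,
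\[
\Pr\big[\|P_Y(uw^\top)\|_F>1/4\big]\le4e^{-c_0k}.
\]
\end{lemma}
\begin{proof}
Let $T_w$ be the linear map $u\mapsto P_Y(uw^\top)$, whose operator norm is at most $\|w\|_2$. The function $w\mapsto\|T_w\|_F/\sqrt r$ is $1$-Lipschitz. Its mean square is $\dim(Y)/(rb)\le9c_0\le1/256$. So it is at most $1/8$, except with probability $2e^{-\Omega(k)}$. For such a $w$, the function $u\mapsto\|T_wu\|_F$ is $1$-Lipschitz with mean at most $1/8$. It exceeds $1/4$ with probability at most $2e^{-\Omega(k)}$. The implied constants do not depend on $c_0$, so the claim holds for small $c_0$.
\end{proof}

\subsection{The hard instance}
We fix the absolute constants
\[
\alpha=c_0/14,\qquad c_*=\varphi(12),\qquad \tau=\sqrt{c_*/20},\qquad \gamma=c_*\tau/100,\qquad c_1=c_0\gamma^2/5.
\]
The constant $c$ in Theorem~\ref{thm:lower} is chosen last. Since $e^{-ck}\le c$, making $c$ small also makes $k$ large. Set
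\[
a=\lfloor k/2\rfloor,\quad b=k-a,\quad z=\lfloor\alpha k\rfloor,\quad r=a+z,\quad
\ell=\left\lfloor\frac{\alpha k}{\ln(k/\eps)}\right\rfloor,\quad p=\frac\eps\gamma,\quad \sigma^2=\frac p{zb}.
\]
For small $c$, we have $\ell\ge1$ and $p\le\alpha/20$, and so $\ell z/(8p)\ge r$. Let $N$ be the largest multiple of $r$ that is at most $\ell z/(8p)$. Then
\begin{equation}\label{eq:params}
N=\Omega\left(\frac{k^2}{\eps\log(k/\eps)}\right),\qquad N+b\le\frac{k^2}\eps,\qquad \sigma^2Nb\le\frac\ell8,\qquad \sigma^2(N+2)\le\frac18.
\end{equation}

Alice holds a standard Gaussian matrix $G\in\R^{N\times b}$. Bob holds three independent objects:
\begin{itemize}
\item A set $R\subseteq[N]$ of size $r$. We split $[N]$ into $r$ equal groups, and $R$ takes one uniform element from each.
\item A Haar orthogonal matrix $U\in\R^{r\times r}$, with rows indexed by $R$. Its first $a$ columns form a matrix $H$, and its last $z$ columns span a subspace $\mathcal Z$.
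\item A Haar orthogonal matrix $W\in\R^{b\times b}$.
\end{itemize}
Let $\bar H\in\R^{N\times a}$ equal $H$ on the rows in $R$ and zero elsewhere. The input is
\[
A=\begin{pmatrix}\bar H&\sigma G\\0&W\end{pmatrix}\in\R^{(N+b)\times k}.
\]
We will round it to an integer matrix at the end of the section.

Split a set $S$ of $k$ rows into $S\cap R$, the \emph{light part} $\Lambda=S\cap([N]\setminus R)$, and a set $J$ of rows of $W$. We call $S$ \emph{marked} if $|S\cap R|=a+1$ and $|\Lambda|\le\ell$. For a marked set, the following two unit vectors are almost surely unique up to sign:
\begin{itemize}
\item $u\in\R^R$, which is supported on $S\cap R$ and satisfies $u^\top H=0$. It lies in $\mathcal Z$.
\item $w\in\R^b$, which is orthogonal to the $b-1$ rows of $G_\Lambda$ and $W_J$. It lies in the span of the $|\Lambda|+1$ rows of $W$ outside $J$.
\end{itemize}
Define $\xi_S=u^\top G_Rw$. Apply to the rows in $S\cap R$ an orthogonal transformation whose last row is $u^\top$. This makes $A_S$ block triangular and shows that
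\begin{equation}\label{eq:factor}
\det(A_S)^2=K_S\,\xi_S^2,
\end{equation}
where $K_S$, like $u$ and $w$, depends only on Bob's input and $G_\Lambda$. For a fixed marked set, $\xi_S$ is standard Gaussian conditioned on these data. The next lemma shows that volume sampling pushes $\xi_S$ away from zero.

\begin{lemma}[The true distribution]\label{lem:true}
Draw $A$ as above and then $S\sim\mu_A$. Then $p/2\le\Pr[S\text{ is marked}]\le p$. Moreover, for every symmetric Borel set $\mathcal B\subseteq\R$,
\[
\Pr[S\text{ is marked},\ \xi_S\in\mathcal B]\le6p\int_{\mathcal B}x^2\varphi(x)\,dx+e^{-z/(2p)}.
\]
\end{lemma}
\begin{proof}
Fix Bob's input and let $F=(I-\bar H\bar H^\top)G$. The column space of $A$ is the orthogonal sum of those of $\binom{\bar H}{0}$ and $\binom{\sigma F}{W}$. So the top left $N\times N$ block of its projection $P$ is $\bar H\bar H^\top+P'$, where
\[
P'=\sigma^2F(I+\sigma^2F^\top F)^{-1}F^\top,\qquad P'\bar H=0,\qquad
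\sigma^2FF^\top-\sigma^4(FF^\top)^2\preceq P'\preceq\sigma^2FF^\top.
\]
Let $X=|S\cap R|-a$. The first $a$ columns of $A$ are supported on $R$, so $X\ge0$. By \eqref{eq:marginals}, conditioned on $A$, the variable $X$ has mean
\[
\lambda=\tr P'_{RR}\le\sigma^2\|F_R\|_F^2
\]
and variance $\tr(P_{RR}-P_{RR}^2)=\tr(P'_{RR}-(P'_{RR})^2)\le\lambda$. Its conditional covariance with $|\Lambda|$ is nonpositive. It follows that
\[
\E[X(X-1)\mid A]\le\lambda^2,\qquad \E[X|\Lambda|\mid A]\le\sigma^2\|F_R\|_F^2\cdot\sigma^2\|G_{[N]\setminus R}\|_F^2.
\]
Now $\|F_R\|_F^2$ has law $\chi^2_{zb}$ and is independent of $G_{[N]\setminus R}$. Hence $\E\lambda\le p$, $\E\lambda^2\le3p^2$, and $\E[X|\Lambda|]\le p\ell/8$. We also have the Wishart moments
\[
\E FF^\top=b(I-\bar H\bar H^\top),\qquad \E(FF^\top)^2=b(b+N-a+1)(I-\bar H\bar H^\top).
\]
They give $\E\lambda\ge p(1-\sigma^2(N+2))\ge7p/8$. The first claim follows by taking expectations in
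\[
X-X(X-1)-X|\Lambda|/\ell\ \le\ \mathbf 1\{S\text{ is marked}\}\ \le\ X.
\]

For the second claim, let $D=\det(A^\top A)=\det(I+\sigma^2F^\top F)$ and $\bar D=\exp(\E\ln D)$. The gradient of $\ln D$ with respect to $F$ is $2\sigma^2F(I+\sigma^2F^\top F)^{-1}$. It has rank at most $b$ and operator norm at most $\sigma$. So $\ln D$ is Lipschitz in $G$ with constant $\sigma\sqrt b=\sqrt{p/z}$. By Gaussian concentration,
\[
\Pr[D<\bar D/e]\le e^{-z/(2p)},\qquad \E(D/\bar D)^2\le e^{2p/z}.
\]
Using \eqref{eq:factor}, we bound the probability in the lemma by
\[
e^{-z/(2p)}+\frac e{\bar D}\sum_{S\text{ marked}}\E\big[K_S\xi_S^2\mathbf 1\{\xi_S\in\mathcal B\}\big]
=e^{-z/(2p)}+\frac e{\bar D}\sum_{S\text{ marked}}\E\det(A_S)^2\int_{\mathcal B}x^2\varphi(x)\,dx.
\]
Finally, $\sum_{S\text{ marked}}\det(A_S)^2\le D\lambda$. By the Cauchy--Schwarz inequality, $\E[D\lambda]/\bar D\le e^{p/z}\sqrt3\,p\le2p$.
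\end{proof}

\subsection{Short messages leave Gaussian uncertainty}
We now show that the output of a protocol with a short message cannot avoid zero in this way. Call an even Borel function $f:\R\to[-1,1]$ \emph{admissible} if $\E f(\theta+\rho g)\ge0$ for all $\theta\in\R$ and $\rho\in[1/2,1]$, where $g$ is standard Gaussian.

Fix any partition of $\R$ into finitely many intervals of equal Gaussian measure. The \emph{label} of a row of $G$ lists the intervals containing its entries. The labels are independent and uniform in a finite set $\Sigma$.

\begin{lemma}\label{lem:protocol}
Suppose Alice sends at most $c_1^2Nk$ bits, as a deterministic function of her labels. Suppose Bob computes $S$ deterministically from the message and his input. Then every admissible $f$ satisfies
\[
\E[f(\xi_S)\mathbf 1\{S\text{ is marked}\}]\ge-2\gamma\Pr[S\text{ is marked}]-e^{-\Omega(k)}.
\]
The implied constant is absolute and does not depend on $c$ or on the partition.
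\end{lemma}
\begin{proof}
\emph{Step 1: partitioning Alice's inputs.} Let $\beta=c_1k$. We partition the label vectors that produce a given message into \emph{cells}, following \cite{GPW17}. Let $\mathcal X$ be the set of those vectors not yet assigned. Choose an inclusion-maximal $T\subseteq[N]$ such that some value of the labels on $T$ has relative frequency at least $(e^\beta/|\Sigma|)^{|T|}$ in $\mathcal X$. The empty set has this property, so $T$ exists. The vectors of $\mathcal X$ with that value form a cell. Remove them and repeat.

By maximality, for $T'$ disjoint from $T$, every value of the labels on $T'$ has relative frequency at most $(e^\beta/|\Sigma|)^{|T'|}$ in the cell. Thus, conditioned on the cell, $G_T$ is independent of the other rows, and
\begin{equation}\label{eq:dense}
G_{T'}\text{ has density at most }e^{\beta|T'|}\text{ with respect to the standard Gaussian law.}
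\end{equation}
The cell has at most $|\Sigma|^{N-|T|}$ elements, so $|\mathcal X|\le|\Sigma|^Ne^{-\beta|T|}$. For each message, apply this to the first cell with $|T|>c_1N$; all later cells are contained in the same $\mathcal X$. Summing over messages, the cells with $|T|>c_1N$ have total probability $O((2/e)^{c_1^2Nk})=e^{-\Omega(k)}$. For every other cell, Hoeffding's inequality gives $|R\cap T|\le2c_1r$, except with probability $e^{-2c_1^2r}$. From now on, we condition on a cell and a set $R$ satisfying these two bounds.

\emph{Step 2: revealing linear functionals.} Fix $\Lambda\subseteq[N]\setminus R$ with $|\Lambda|\le\ell$. The following process does not use $(U,W)$. First reveal $G_T$ and $G_\Lambda$, and let $Y\subseteq\R^{R\times b}$ be the space of matrices supported on the rows in $R\cap T$. Then look for a matrix $V\perp Y$ of unit norm such that $\langle V,G_R\rangle$, conditioned on everything revealed, is not $\gamma$-close to a standard Gaussian. If there is one, reveal $\langle V,G_R\rangle$, add $V$ to $Y$, and repeat. Otherwise stop.

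To make the choice measurable, take the first suitable $V$ among the normalized projections onto $Y^\perp$ of a fixed dense sequence. Total variation is lower semicontinuous under weak convergence. Hence, when the process stops, no unit $V\perp Y$ is suitable.

We bound the number of steps. Consider the reference law under which $G_T$ has its law in the cell and the other rows are independent standard Gaussians. Let $\mathcal L_j$ be the likelihood ratio, with respect to this law, of the information revealed after $j$ steps. By \eqref{eq:dense}, $\mathcal L_j\le e^{\beta(r+\ell)}\le e^{\beta k}$. Also $\E\mathcal L_0^{-1/2}\le1$, by Jensen's inequality under the reference law.

Under the reference law, each newly revealed value is standard Gaussian given the past. So $\mathcal L_{j+1}/\mathcal L_j=h(\langle V,G_R\rangle)$, where $h$ is the conditional density of that value with respect to the standard Gaussian law. Two laws at total variation distance more than $\gamma$ have Hellinger affinity at most $\sqrt{1-\gamma^2}$. Thus, whenever a step is taken,
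\[
\E\big[(\mathcal L_{j+1}/\mathcal L_j)^{-1/2}\mid\text{past}\big]=\int\sqrt{h(x)}\,\varphi(x)\,dx\le e^{-\gamma^2/2}.
\]
By induction, $\E[\mathcal L_j^{-1/2};\text{ at least $j$ steps are taken}]\le e^{-\gamma^2j/2}$. The process therefore takes at least $j$ steps with probability at most $e^{\beta k/2-\gamma^2j/2}$. Choose $j=\lceil3\beta k/\gamma^2\rceil$. Except with probability $e^{-c_1k^2}$, the final space $Y_\Lambda$ satisfies
\[
\dim Y_\Lambda\le2c_1k^2+3c_1k^2/\gamma^2\le c_0k^2.
\]

\emph{Step 3: Bob's directions are far from $Y_\Lambda$.} Let $\mathcal E_\Lambda$ be the event that $\|P_{Y_\Lambda}(uw^\top)\|_F>1/2$ for some unit $u\in\mathcal Z$ and some unit $w$ in the span of $\ell+1$ rows of $W$. Fix $\frac14$-nets for the coefficient vectors of $u$ and $w$ in the bases given by $U$ and $W$. There are at most $9^z(9b)^{\ell+1}$ pairs of net points. Each pair gives independent uniform unit vectors that are independent of $Y_\Lambda$. By Lemma~\ref{lem:geometry},
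\[
\Pr[\mathcal E_\Lambda]\le e^{-c_1k^2}+4\cdot9^z(9b)^{\ell+1}e^{-c_0k}.
\]
There are at most $(N+1)^\ell\le e^{2\alpha k}$ choices of $\Lambda$, and $9^z(9b)^{\ell+1}\le e^{5\alpha k}$. Since $7\alpha=c_0/2$, we obtain $\sum_\Lambda\Pr[\mathcal E_\Lambda]\le e^{-\Omega(k)}$.

\emph{Step 4: the law of $\xi_S$.} Let $\mathcal O_\Lambda$ be the event that Bob's output is marked and has light part $\Lambda$. Condition on $(U,W)$ and on everything revealed by the process for this one set $\Lambda$. The cell determines the message, so this conditioning determines $S$, $\mathcal O_\Lambda$ and $\mathcal E_\Lambda$. On $\mathcal O_\Lambda$, it also determines $u$ and $w$, because $G_\Lambda$ has been revealed. Since $(U,W)$ is independent of $G$, the conditional law of $G_R$ is the one at which the process stopped.

On $\mathcal O_\Lambda\setminus\mathcal E_\Lambda$, write $uw^\top=P_{Y_\Lambda}(uw^\top)+\rho V$, where $V\perp Y_\Lambda$ has unit norm and $\rho\in[\sqrt3/2,1]$. Then $\xi_S=\theta+\rho\langle V,G_R\rangle$. Here $\theta$ is determined by the conditioning, and $\langle V,G_R\rangle$ is $\gamma$-close to a standard Gaussian. As $f$ is admissible, the conditional expectation of $f(\xi_S)$ is at least $-2\gamma$. Hence
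\[
\E[f(\xi_S)\mathbf 1_{\mathcal O_\Lambda}]\ge-2\gamma\Pr[\mathcal O_\Lambda]-\Pr[\mathcal E_\Lambda].
\]
Summing over $\Lambda$ and averaging over the cell and $R$ proves the lemma.
\end{proof}

\subsection{The reduction}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose an $\eps$-volume sampler uses at most $c_1^2Nk$ bits. By \eqref{eq:params}, it suffices to derive a contradiction.

We first round the instance. Let $\delta=n^{-8}$. Choose the partition of $\R$ so fine that, with probability at least $1-\eps$, every entry of $G$ falls in an interval of length at most $\delta$ inside $[-n,n]$. Alice approximates each entry of $\sigma G$ by a multiple of $\delta$ that depends only on its interval, using zero for the exceptional intervals. Bob rounds $\bar H$ and $W$ to multiples of $\delta$. Call the resulting matrix $\widetilde A$. Alice runs the sampler on her part of $\widetilde A/\delta$ and sends its memory to Bob, who adds his part and reads off $S$. We pad with zero rows and columns, which does not affect volume sampling. All entries are integers of magnitude at most $n^{10}$.

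On the event above, $\|\widetilde A-A\|=O(n\delta)$. The least singular value of $A$ is at least $1/(2+\sigma\|G\|)=\Omega(n^{-2})$. So $\widetilde A=(I+\Delta)A$ for a matrix $\Delta$ with $\|\Delta\|=O(n^{-5})$. The vector of maximal minors changes by at most $(1+\|\Delta\|)^k-1=O(n^{-4})$ times its Euclidean norm. Thus $\mu_{\widetilde A}$ is within $O(n^{-4})\le\eps$ of $\mu_A$. The joint law of the players' inputs and $S$ is therefore $3\eps$-close to the law in Lemma~\ref{lem:true}.

Consider the test function
\[
f(x)=\mathbf 1\{|x|\le\tau\}-c_*\tau\big(\mathbf 1\{|x|\le4\}-\tfrac14\big).
\]
It is admissible. Indeed, if $|\theta|\ge5$, then $\Pr[|\theta+\rho g|\le4]\le\Pr[g\ge1]<1/4$. If $|\theta|\le5$, then $\theta+\rho g$ has density at least $\varphi(12)=c_*$ on $[-\tau,\tau]$.

We have $\int_{|x|\le\tau}x^2\varphi\le\tau^3/3$ and $6\int_{|x|>4}x^2\varphi\le0.01$. For an exact volume sample, Lemma~\ref{lem:true} gives
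\[
\E[f(\xi_S)\mathbf 1\{S\text{ is marked}\}]\le2p\tau^3-c_*\tau\left(\tfrac38-0.01\right)p+2e^{-z/(2p)}\le-25\gamma p+2e^{-z/(2p)}.
\]
Since $\gamma p=\eps$, the same expectation for the sampler's output is at most $-19\eps+2e^{-z/(2p)}$.

On the other hand, apply Lemma~\ref{lem:protocol} to each fixing of the sampler's random bits and average. This bounds the expectation from below by $-2\gamma(p+3\eps)-e^{-\Omega(k)}\ge-3\eps-e^{-\Omega(k)}$. Together, the two bounds give $16\eps\le e^{-\Omega(k)}$ with an implied constant independent of $c$. For small $c$, this contradicts $\eps\ge e^{-ck}$.
\end{proof}

\section{The Wide Matrix Problem}\label{sec:wide}
In this section, we allow any $d\ge k$. We prepare $O(kL^2)$ random combinations of the columns of $A$. After the stream, we select $k$ of them so that volume sampling from the selected matrix averages to $\mu_A$.

Let $\pi$ be a symmetric integer random variable, generated from $O(\log(2k))$ fair bits, with the following properties for some $K=\poly(k)$ and a standard Gaussian $g$:
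\[
|\pi|\text{ is stochastically dominated by }K|g|,\qquad v:=\E\pi^2\ge\left(1-\tfrac1{20k}\right)K^2.
\]
To obtain it, round the quantile of $|g|$ down to a fine dyadic grid, multiply the corresponding value by $K$, round down, and attach a uniform sign.

Set $q=2L$, $t=5kq$ and $m=8L+1$. A \emph{proposal} is a pair of independent matrices $\Gamma\in\Z^{t\times n}$ and $\Pi\in\Z^{d\times t}$ whose entries are distributed as $\pi$. The entries of $\Gamma$ are independent, and those of $\Pi$ are $2kq$-wise independent. The \emph{weight} of the proposal is $Z=V_k(\Gamma A\Pi)$.

\begin{algorithm}[!htb]
\caption{Volume sampler for $A\in\Z^{n\times d}$}\label{alg:wide}
\begin{algorithmic}[1]
\State Draw $\Phi$ from Theorem~\ref{thm:square} and independent proposals $(\Gamma_j,\Pi_j)$, for $j\in[m]$
\State Maintain $\Phi A\Pi_j$ and $\Gamma_jA\Pi_j$ for all $j\in[m]$
\Statex \textbf{After the stream:}
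\State Compute the weights $Z_1,\dots,Z_m$ and set $h\gets1$
\For{$j=2,\dots,m$}
\State Set $h\gets j$ with probability $\min\{1,Z_j/Z_h\}$, taken to be $1$ if $Z_h=0$
\EndFor
\State Choose a set $T$ of $k$ columns of $\Pi_h$ with probability $V_k(\Gamma_hA\Pi_{h,T})/Z_h$ \Comment{FAIL if $Z_h=0$}
\State Return the output of the decoder of Theorem~\ref{thm:square} on $\Phi B$, where $B=A\Pi_{h,T}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Weights]\label{lem:weights}
We have $\E Z=((t)_kv^k)^2V_k(A)$ and $(\E Z^q)^{1/q}\le2\E Z$.
\end{lemma}
\begin{proof}
Both $Z$ and $Z^q$ have degree at most $2kq$ in $\Pi$, so we may treat its entries as fully independent. The mean follows by applying \eqref{eq:edet} on each side.

As a function of any one entry of $\Gamma$ or $\Pi$, the weight is a sum of squares of affine functions. Hence $Z^q$ is convex in that entry. For a convex function $f$, the sum $f(x)+f(-x)$ is nondecreasing in $|x|$. Replacing the entries one at a time by copies of $Kg$ can therefore only increase $\E Z^q$.

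Since $\E(\chi_j^2)^q=\prod_{i<q}(j+2i)$, the $L^q$ norm of $\chi_j^2$ is at most $je^{q/j}$. For a fixed matrix $X$ and a standard Gaussian $\Pi$, write $V_k(X\Pi)=\sum_J\det(X_J\Pi\Pi^\top X_J^\top)$. The Bartlett decomposition and Minkowski's inequality bound its $L^q$ norm by $(t)_ke^{kq/(t-k)}V_k(X)$. Applying this on each side gives
\[
\frac{(\E Z^q)^{1/q}}{\E Z}\le(K^2/v)^{2k}e^{2kq/(t-k)}\le e^{0.11+0.5}<2.\qedhere
\]
\end{proof}

\begin{lemma}[Column reduction]\label{lem:columns}
Let $B$ be the matrix selected by Algorithm~\ref{alg:wide}, and draw $S\sim\mu_B$. Then the law of $S$, with FAIL included as an outcome, is $O(\eps)$-close to $\mu_A$.
\end{lemma}
\begin{proof}
Let $\nu$ be the law of a proposal, and let $\nu^*$ have density $Z/\E Z$ with respect to $\nu$. Suppose first that the selected proposal has law $\nu^*$. Then $S$ has probability
\[
\frac1{\E Z}\E_\nu\sum_TV_k(\Gamma A\Pi_T)\frac{\det(A_S\Pi_T)^2}{V_k(A\Pi_T)}
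=\frac{(t)_kv^k}{\E Z}\E\sum_T\det(A_S\Pi_T)^2=\mu_A(S).
\]
Terms with $V_k(A\Pi_T)=0$ are read as zero. The first equality averages over $\Gamma$ by \eqref{eq:edet}. The second uses the Cauchy--Binet formula, \eqref{eq:edet} and Lemma~\ref{lem:weights}.

It remains to show that the selected proposal is $O(\eps)$-close to $\nu^*$. By Lemma~\ref{lem:weights}, the event $Z>4\E Z$ has probability at most $2^{-q}$ under $\nu$ and at most $4\cdot2^{-q}$ under $\nu^*$. Let $\nu_0$ and $\nu_0^*$ be the two laws conditioned on its complement. Drawing all proposals from $\nu_0$ changes the output law by at most $m2^{-q}=O(\eps)$.

The loop is then an independence Metropolis chain. It is reversible with respect to $\nu_0^*$, because $Z(x)\min\{1,Z(y)/Z(x)\}$ is symmetric in $x$ and $y$. From any state, its transition law dominates
\[
\frac{Z(y)}{4\E Z}\,\nu_0(dy)\ \ge\ \frac18\,\nu_0^*(dy).
\]
After $m-1$ steps, the state is within $(7/8)^{8L}\le\eps$ of $\nu_0^*$, which is $O(\eps)$-close to $\nu^*$.
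\end{proof}

To store the remaining randomness, we use Nisan's generator.

\begin{theorem}[\cite{Nis92}]\label{thm:nisan}
There is an explicit generator with seed length $O((s+\log(n/\eps))\log(2n))$ that fools, with error $\eps$, every read-once branching program of width $2^s$ that reads $n$ blocks of at most $s$ bits each.
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:main}
For all $k\le\min\{n,d\}$ and $0<\eps\le1/10$, there is an $\eps$-volume sampler that uses $(k^3/\eps)\polylog(nd/\eps)$ bits, including its random seeds.
\end{theorem}
\begin{proof}
Unless Algorithm~\ref{alg:wide} fails, the selected matrix $B$ has rank $k$. It is independent of $\Phi$. By Theorem~\ref{thm:square} and Lemma~\ref{lem:columns}, the output is $O(\eps)$-close to $\mu_A$.

The stored matrices are linear in $A$ with integer coefficients, so they are maintained exactly under turnstile updates. They have $O(k^2L^5/\eps)\cdot mt$ entries of $O(L)$ bits each. This is $s=O(k^3L^8/\eps)$ bits. The seeds of the matrices $\Pi_j$ take $O(mkqL)$ bits.

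Now fix $A$ and the matrices $\Pi_j$. The final sketch is a sum of $n$ terms. The $i$-th term depends only on the random bits that generate column $i$ of $\Phi$ and of the matrices $\Gamma_j$. So the final sketch is computed by a read-once branching program of width $2^{O(s)}$, whatever the order of the stream. Apply Theorem~\ref{thm:nisan} with an arbitrary set of final states as the accepting set. It shows that a seed of $O(sL)$ bits reproduces the law of the final sketch to within $\eps$. The steps after the stream use only the sketch and fresh coins, so the output law changes by at most $\eps$. Dividing $\eps$ by a constant completes the proof.
\end{proof}

Finally, we transfer the known guarantees of volume sampling to turnstile streams. Let $A^{(j)}$ be a best rank-$j$ approximation of $A$. For $S\sim\mu_A$ and $j\le k$, Guruswami and Sinop \cite{GS12}, extending \cite{DRVW06}, proved that
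\[
\E\|A-AA_S^+A_S\|_F^2\le\frac{k+1}{k+1-j}\|A-A^{(j)}\|_F^2.
\]
The factor $k+1$ for $j=k$ cannot be improved by any choice of $k$ rows in the worst case \cite{DRVW06}. For $d=k$ and any $y\in\R^n$, Derezi\'nski and Warmuth \cite{DW17} proved that $\E\|AA_S^{-1}y_S-y\|_2^2\le(k+1)\min_x\|Ax-y\|_2^2$.

\begin{corollary}\label{cor:apps}
Let $S$ be the output of the sampler of Theorem~\ref{thm:main}. On an extension of the probability space, there is an event $\mathcal E$ of probability at least $1-\eps$ such that:
\begin{enumerate}
\item For every $j\le k$, $\E\big[\mathbf 1_{\mathcal E}\|A-AA_S^+A_S\|_F^2\big]\le\frac{k+1}{k+1-j}\|A-A^{(j)}\|_F^2$.
\item If $d=k$, then for every $y\in\R^n$, $\E\big[\mathbf 1_{\mathcal E}\|AA_S^{-1}y_S-y\|_2^2\big]\le(k+1)\min_x\|Ax-y\|_2^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Couple $S$ optimally with an exact sample $S^*\sim\mu_A$, and let $\mathcal E$ be the event $S=S^*$. Both losses are nonnegative, so the bounds follow from those for $S^*$.
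\end{proof}

\section{Conclusions}
We showed that one-pass volume sampling in turnstile streams takes $k^3/\eps$ bits up to logarithmic factors, whenever $n\ge k^2/\eps$ and $e^{-ck}\le\eps\le c$. The upper bound holds for all parameters and brings the guarantees of volume sampling for subset selection and regression to this model. The lower bound rules out a perfect sampler with space $\poly(k,\log(nd))$.

Two questions remain. We have not optimized the logarithmic factors or the update time, and our sketch is dense. We also do not determine the dependence on $\eps$ below $e^{-ck}$. In particular, it would be interesting to find this dependence for a fixed $k\ge2$.

\end{document}
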